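# Distributed Robust Wardrop Equilibrium Seeking under Joint Uncertainty with Near-Optimal Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study aggregative congestion games with strongly convex local costs, a monotone Lipschitz price, compact convex strategy sets and one uncertain shared constraint. The convergence theorem of Peng, Chen, Belgioioso and Johansson for the robust generalized Wardrop equilibrium (RGWE) requires a product of polyhedral uncertainty sets and gives no rate. We allow arbitrary compact local uncertainty sets, with deviation levels coupled by an arbitrary public compact set. Let the $N$ players form $m$ classes within which this set is permutation invariant. Given a bound on the Lagrange multiplier, our algorithm reaches root-mean-square error $\varepsilon$ in $\widetilde O(D+n+\min\{N,m/\varepsilon\})$ rounds of one-bit messages. Here $D$ is the network diameter, $n$ is the strategy dimension, and local computation is not charged. For product uncertainty the bound is $\widetilde O(D+n)$. For scalar strategies, the general bound is worst-case optimal up to logarithmic factors, even among randomized algorithms. We also prove that a unilateral deviation from an RGWE gains at most $O(1/N^2)$, and that this bound is attained.

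## I. Introduction

Players who share a limited resource often have to reach an equilibrium by talking only to their neighbors. Distributed methods for generalized Nash equilibrium (GNE) seeking are available for affine shared constraints [2], with linear rates under rank conditions [3], [4]. Recent work treats separable nonlinear constraints [5], and nonlinear shared constraints when players exchange estimates of the whole joint action [6]. In large congestion games, such as electric vehicle (EV) charging, it is common to compute the Wardrop equilibrium instead, in which players take the price as given [7].

The coefficients of the shared constraint are often uncertain. The worst-case approaches in [8]–[10] give each player a separate uncertainty set, and [10] also allows an uncertain right-hand side. Our starting point is the work of Peng, Chen, Belgioioso and Johansson [1] on the robust generalized Wardrop equilibrium (RGWE). Their main result [1, Th. 2] asserts that a distributed primal-dual iteration converges, without a rate, when the uncertainty set is a product of polyhedra.

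A product set lets all players realize their worst case at once. Much of robust optimization is designed to avoid this, through budgets [11] or permutation-invariant sets derived from risk measures [12]. A cardinality budget was treated for cooperative resource allocation in [13]. For a general joint set, however, the robust constraint is not a sum of local terms. This raises the question of whether an equilibrium can be found without sending information about every player across the network.

We answer this question with the following contributions.

1. We show that the search for worst-case deviation levels depends on exchangeable players only through their sorted marginal values (Theorem 1).
2. We give an algorithm that converges to the variational RGWE for every compact set of joint deviation levels (Theorem 2). It needs none of the polyhedrality, differentiability, strong price monotonicity or Slater assumptions of [1]. Given a multiplier bound, it takes $\widetilde O(D+n+\min\{N,m/\varepsilon\})$ one-bit rounds, and $\widetilde O(D+n)$ in the setting of [1].
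3. We prove a lower bound $\Omega(D+\min\{N,m/\varepsilon\})$ on networks with a bottleneck (Theorem 3).
4. Using strong convexity, we reduce the Nash gap of an RGWE from $O(1/\sqrt N)$ [1, Th. 3] and $O(1/N)$ [7, Prop. 2] to a sharp $O(1/N^2)$ (Theorem 4).

Several of our tools are classical. Iterated piecewise-linear models for separable problems go back to [14], [15], and a nearly linear number of queries is known to suffice for such problems [16]. The new step is to combine such models with sorting and adaptive grouping, which brings the communication below $N$. The lower bound is a packing argument in the tradition of [17].

Sections II and III give the preliminaries and the problem. Section IV states the results, Section V applies them to EV charging, and Section VI concludes. Proofs are in the Appendix.

## II. Preliminaries

### A. Notations

For $\boldsymbol x=\operatorname{col}(x_1,\dots,x_N)$ with $x_i\in\mathbb R^n$, put
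$$\sigma(\boldsymbol x)=\frac1N\sum_i x_i,\qquad \|\boldsymbol x\|_N^2=\frac1N\sum_i\|x_i\|^2 .$$
We write $[z]_+=\max\{z,0\}$. Integrals over intervals are oriented.

### B. Convex Analysis

A function $f$ is $\alpha$-strongly convex if $f-\frac\alpha2\|\cdot\|^2$ is convex. Its minimizer $x^\circ$ over a convex set satisfies $f(x)\ge f(x^\circ)+\frac\alpha2\|x-x^\circ\|^2$ on that set. If $f$ is also proper and closed, the proximal map of $\delta f$ is $(1+\delta\alpha)^{-1}$-Lipschitz.

We use Rado's theorem [18]. Suppose $u,w\in\mathbb R^p$ have equal sums and, for each $l$, the $l$ largest entries of $u$ sum to at most the $l$ largest entries of $w$. Then $u$ is a convex combination of permutations of $w$.

### C. Graph Theory

Players communicate over a connected undirected graph of diameter $D$. In one *round*, each player sends one bit to each neighbor. Local computation is exact and is not charged.

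We fix a breadth-first spanning tree. Suppose each player holds $p$ integers of $O(\Lambda)$ bits, where $\Lambda\ge\log(2N)$. By pipelining up and down the tree, all players learn the $p$ network sums in $O((D+p)\Lambda)$ rounds [19]. This is the only form of communication we use.

## III. Problem Formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^n$ and pays
$$J_i(x_i,\sigma(\boldsymbol x))=p_i(x_i)+q(\sigma(\boldsymbol x))^\top x_i .$$
Write $\boldsymbol{\mathcal X}=\prod_i\mathcal X_i$. The constraint $\sum_i\rho_i^\top x_i\le b$ must hold for every $\boldsymbol\rho$ in
$$\boldsymbol P=\bigcup_{u\in U}\ \prod_{i=1}^N\,(P_i+u_iQ_i).\tag{1}$$
The set $P_i$ is the independent uncertainty of player $i$, and $Q_i$ is a further deviation. The set $U\subseteq[0,1]^N$ lists the deviation levels that can occur together.

The players are partitioned into $m$ *classes* such that $U$ is invariant under permutations within each class. This is no restriction, since $m=N$ is always possible. Budgets and $\ell_p$ bounds on $u$ have $m=1$. Players in one class may have entirely different data $(p_i,\mathcal X_i,P_i,Q_i)$, and these data are private. The data $q,b,U$, the classes and the constants below are public.

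**Assumption 1.**

1. Each $\mathcal X_i$ is compact and convex, and $\|x_i\|\le R$ on it.
2. Each $p_i$ is continuous and $\alpha$-strongly convex on $\mathcal X_i$. The map $q$ is $L_q$-Lipschitz and $\beta$-strongly monotone on $\mathbb R^n$, where $\beta=0$ is allowed.
3. The sets $U,P_i,Q_i$ are nonempty and compact, $0\in Q_i$, and all elements of $P_i$ and $Q_i$ have norm at most $r$.
4. Some $\boldsymbol x\in\boldsymbol{\mathcal X}$ is feasible for every $\boldsymbol\rho\in\boldsymbol P$.

The constants $\alpha,L_q,R,r$ are positive. The games of [1] are covered by $U=\{0\}$. Indeed, if a polyhedron $P_i$ in [1] is unbounded, write it as a polytope plus a cone, keep the polytope, and intersect $\mathcal X_i$ with the polar cone. The robust feasible set is unchanged.

Define $a_i(x)=\max_{\rho\in P_i}\rho^\top x$ and $t_i(x)=\max_{\rho\in Q_i}\rho^\top x$. Both are convex and $r$-Lipschitz, and $0\le t_i\le rR$ on $\mathcal X_i$. Put
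$$c(\boldsymbol x,u)=\frac1N\Big(\sum_i\big[a_i(x_i)+u_it_i(x_i)\big]-b\Big),\qquad c(\boldsymbol x)=\max_{u\in U}c(\boldsymbol x,u).$$
The robust feasible set is $\boldsymbol\Omega=\{\boldsymbol x\in\boldsymbol{\mathcal X}:c(\boldsymbol x)\le0\}$. It is unchanged if $U$ is replaced by its convex hull and $b$ by $\min\{b,2NrR\}$. We therefore assume that $U$ is convex and $|b|\le 2NrR$, so that $|c(\boldsymbol x,u)|\le4rR$.

**Definition 1.** A point $\boldsymbol x^\star\in\boldsymbol\Omega$ is an *RGWE* if each $x_i^\star$ minimizes $J_i(\cdot,\sigma(\boldsymbol x^\star))$ over $\{x_i:(x_i,\boldsymbol x^\star_{-i})\in\boldsymbol\Omega\}$. It is a *variational RGWE* if it minimizes
$$V(\boldsymbol x)=\frac1N\sum_iJ_i(x_i,\sigma(\boldsymbol x^\star))$$
over $\boldsymbol\Omega$.

A variational RGWE is clearly an RGWE. For differentiable costs it is the solution of the usual variational inequality, which is the equilibrium sought in [1].

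**Proposition 1.** Under Assumption 1, there is exactly one variational RGWE $\boldsymbol x^\star$.

This is proved in Step 1 of Appendix C.

We call $M>0$ a *multiplier bound* if $\boldsymbol x^\star$ minimizes $V+M[c]_+$ over $\boldsymbol{\mathcal X}$. Slater's condition provides one. If $\bar{\boldsymbol x}\in\boldsymbol{\mathcal X}$ and $c(\bar{\boldsymbol x})\le-\zeta<0$, any positive $M\ge(V(\bar{\boldsymbol x})-V(\boldsymbol x^\star))/\zeta$ works. To see this when $c(\boldsymbol x)>0$, apply convexity of $V$ at the feasible point $(\zeta\boldsymbol x+c(\boldsymbol x)\bar{\boldsymbol x})/(\zeta+c(\boldsymbol x))$. Both $V$ and $\zeta$ are per-player quantities, so $M$ need not grow with $N$.

## IV. Main Results

Subsection IV-A reformulates the search over $U$. Subsection IV-B gives the algorithm and its complexity, and Subsection IV-C gives the lower bound. Subsection IV-D compares Wardrop and Nash behavior.

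### A. Rank Reformulation

Number the players so that each class is an interval. Let $U^\downarrow$ be the set of vectors in $U$ that are nonincreasing along each class.

Let $s_i:\mathbb R\to[0,1]$ be nonincreasing functions. For each $v$, sort $(s_i(v))_i$ into nonincreasing order within each class, and call the result $(S_j(v))_j$. Each $S_j$ is nonincreasing in $v$. Define
$$\Gamma(u)=\frac1N\sum_i\int_0^{u_i}s_i(v)\,dv,\qquad \Psi(w)=\frac1N\sum_j\int_0^{w_j}S_j(v)\,dv .$$
For $w\in U^\downarrow$, let $A_w(v)$ contain, from each class $C$, the $|\{j\in C:w_j>v\}|$ players with the largest $s_i(v)$. Ties are broken by index. Put
$$u_i(w)=\operatorname{meas}\{v\in[0,1]:i\in A_w(v)\}.\tag{2}$$

**Theorem 1.** For every $w\in U^\downarrow$ we have $u(w)\in U$ and $\Gamma(u(w))\ge\Psi(w)$. Moreover, $\max_U\Gamma=\max_{U^\downarrow}\Psi$.

The proof is in Appendix A. The curves $s_i$ may cross, so rank $j$ need not belong to any fixed player. The theorem says that nothing is lost by optimizing over ranks anyway. Since $w$ is monotone, neighboring ranks can then be grouped.

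### B. Distributed Algorithm

We first treat an auxiliary problem. Each player has a concave function $g_i:[0,1]\to\mathbb R$ such that
$$0\le g_i'\le B\quad\text{and}\quad g_i'\text{ is }B\text{-Lipschitz}.\tag{3}$$
The goal is to maximize $\frac1N\sum_ig_i(u_i)$ over $U$ to within $\eta>0$.

Let $K\ge2$ be the least power of two with $K^2\ge8B/\eta$, and let $h=K^{-2}$. On the cell $[(l-1)/K,l/K)$, let $s_i$ equal
$$\frac KB\Big(g_i\big(\tfrac lK\big)-g_i\big(\tfrac{l-1}K\big)\Big)$$
rounded down to a multiple of $h$. Extend the first cell to $-\infty$ and the last to $+\infty$.

The *offsets* are $\pm h,\pm2h,\pm4h,\dots,\pm1$. For $v\in[0,1]$, let $\langle v\rangle$ be the least positive offset that is at least $v$. For $v\in[-1,0)$, let $\langle v\rangle=-\langle-v\rangle$. Around a point $w$ we use the concave piecewise-linear model
$$\psi_w(z)=\frac1N\sum_j\int_0^{z_j-w_j}S_j(w_j+\langle v\rangle)\,dv.\tag{4}$$
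All players make public choices by the same deterministic rule.

**Algorithm 1 (Search for deviation levels).** If $U$ is a singleton, return its element. Otherwise proceed as follows.

*Initialization.* Split every class of size at most $K$ into singleton classes, each of which is a *block*. Call the other classes *large*. Sorting and $U^\downarrow$ now refer to these classes. Divide each large class $C$ into at most $K$ blocks, each an interval of at most $\lceil|C|/K\rceil$ ranks. Choose $w\in U$ constant on classes, by averaging any point of $U$.

*Repeat $2\log_2K$ times:*

1. For each offset $o$ in turn, process all blocks $E$ of large classes in parallel. Let $w_E$ be the value of $w$ on $E$, and let $S^+\ge S^-$ be the values of $S_j(w_E+o)$ at the two ends of $E$. For $l=1,\dots,\lfloor K(S^+-S^-)\rfloor$, cut $E$ after the last rank $j$ with $S_j(w_E+o)>S^+-l/K$.
2. Compute $\sum_{j\in E}S_j(w_E+o)$ for every block $E$ and offset $o$.
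3. Replace $w$ by a maximizer of $\psi_w$ over the vectors of $U^\downarrow$ that are constant on blocks. On these vectors, $\psi_w$ is determined by the sums from step 2.

*Output.* Player $i$ obtains $u_i(w)$ from (2).

**Proposition 2.** Under (3), the output $u$ of Algorithm 1 lies in $U$ and maximizes $\frac1N\sum_ig_i(u_i)$ to within $\eta$. It is computed in $O\big((D+\min\{N,mK\})\log^6(NK)\big)$ rounds.

The proof is in Appendix B.

The outer iteration is an inexact forward-backward method with a fixed step-size. Put
$$\delta=\frac{\alpha}{L_q^2},\qquad \vartheta=\Big(1+\frac{\alpha^2}{L_q^2}\Big)^{-1/2},\qquad\lambda=\frac{1+\vartheta}2,\qquad\tau_k=(1-\vartheta)R\lambda^k .$$
Given penalties $M_k>0$, let $\ell_k$ be the least nonnegative integer with $4rRM_k(2/3)^{\ell_k}\le\alpha\tau_k^2/16$. Set
$$\eta_k=\frac{\alpha\tau_k^2}{16(4\ell_k+1)},\qquad B_k=M_krR+\frac{M_k^2r^2}{\alpha}.$$

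**Algorithm 2 (RGWE seeking under joint uncertainty).** Start from any $\boldsymbol x^0\in\boldsymbol{\mathcal X}$. For $k=0,1,\dots$:

1. Compute a common $\hat\sigma$ with $\|\hat\sigma-\sigma(\boldsymbol x^k)\|\le\tau_k$. Player $i$ forms
$$f_i(x)=p_i(x)+q(\hat\sigma)^\top x+\frac{\|x-x_i^k\|^2}{2\delta},$$
shifted by a constant so that its minimum on $\mathcal X_i$ is zero. Define
$$g_i(\mu,v)=\min_{x\in\mathcal X_i}\{f_i(x)+\mu a_i(x)+\mu v\,t_i(x)\},\tag{5}$$
$$d(\mu,u)=\frac1N\Big(\sum_ig_i(\mu,u_i)-\mu b\Big).$$
2. Starting from $[0,M_k]$, repeat the following $\ell_k$ times. At each of the two trisection points $\mu$, run Algorithm 1 on the functions $g_i(\mu,\cdot)$ with parameters $B_k,\eta_k$, and evaluate $d(\mu,u)$ at its output to within $\eta_k$. Discard the outer third next to the point with the smaller value, breaking ties by a fixed rule.
3. Run Algorithm 1 at the midpoint $\mu$ of the remaining interval, obtaining $u$. Player $i$ takes as $x_i^{k+1}$ the minimizer in (5) at $(\mu,u_i)$.

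Below, $\widetilde O$ hides a factor of at most $C_0\log^9(2nN/\varepsilon)$, where $C_0$ depends only on $\alpha,L_q,R,r,M$.

**Theorem 2.** Under Assumption 1, Algorithm 2 has the following properties.

1. If $M_k\to\infty$, then $\boldsymbol x^k\to\boldsymbol x^\star$.
2. If $M_k\equiv M$ is a multiplier bound, then $\|\boldsymbol x^k-\boldsymbol x^\star\|_N\le2R\lambda^k$ for all $k$. For $\varepsilon\in(0,1/2]$, the accuracy $\|\boldsymbol x^k-\boldsymbol x^\star\|_N\le\varepsilon$ is reached within
$$\widetilde O\big(D+n+\min\{N,\,m/\varepsilon\}\big)\ \text{rounds}.\tag{6}$$
3. If in part 2 the set $U$ is a singleton, then $\widetilde O(D+n)$ rounds suffice.

The proof is in Appendix C. The bound does not depend on the number of facets, the curvature or the description length of any of the sets.

**Remark 1 (Exact robust feasibility).** In part 2, suppose the players hold $\bar{\boldsymbol x}\in\boldsymbol{\mathcal X}$ with $c(\bar{\boldsymbol x})\le-\zeta<0$. Since $c$ is $2r$-Lipschitz for $\|\cdot\|_N$, we have $c(\boldsymbol x^k)\le4rR\lambda^k$. Put $\pi_k=\min\{1,4rR\lambda^k/\zeta\}$. Then $(1-\pi_k)\boldsymbol x^k+\pi_k\bar{\boldsymbol x}$ lies in $\boldsymbol\Omega$ for every $k$, and its error is at most $2R(1+4rR/\zeta)\lambda^k$.

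**Remark 2 (The iteration of [1]).** We do not build on [1, Th. 2], because it fails as stated. In the notation of [1], take $N=n=2$, $w_{12}=w_{21}=1$, $\mathcal X_i=P_i=[-1,1]^2$, $b_i=3$, and
$$p_{1,2}(x)=\tfrac12\|x\mp3e_1\|^2,\qquad q(s)=\big(s_1,\ s_2+\cos(\pi s_1/2)\big).$$
All assumptions of [1] hold, with $\beta=1-\pi/4$. Start from $x_{1,2}=\pm e_1$ with $\mu_i,\nu_i,\lambda_i$ zero, and let $\gamma_i$ consist of the positive and negative parts of $x_i$.

The two aggregate estimates swap between $e_1$ and $-e_1$, where $q(\pm e_1)=\pm e_1$. Every other variable stays constant, for every step-size. But the true price is $q(0)=e_2$, so both players would lower their second coordinate, and the limit is not an RGWE. The example uses the eigenvalue $-1$ of the weight matrix, which [1] permits.

**Remark 3 (Local work).** Algorithm 2 has nested loops and solves convex programs locally, including one over a section of $U$. Its local work is therefore heavier than that of gradient methods. Where the rank conditions of [3], [4] hold, those methods also have a better logarithmic dependence on $\varepsilon$.

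### C. Optimality of the Communication Bound

The term $\min\{N,m/\varepsilon\}$ is absent for product uncertainty. The next theorem shows that joint uncertainty forces it.

**Theorem 3.** Let $N\ge12$, $1\le m\le N$ and $0<\varepsilon\le1/112$. Let $I_A,I_B$ be disjoint sets of at least $N/3$ players each, at distance $D_0$, that can be separated by deleting $\chi$ links. Consider the games satisfying Assumption 1 with at most $m$ classes, $n=\alpha=\beta=L_q=R=r=1$, and multiplier bound $1$.

Suppose a possibly randomized $T$-round algorithm, on each such game, has every player output $x_i$ so that $\|\boldsymbol x-\boldsymbol x^\star\|_N\le\varepsilon$ with probability at least $2/3$. Then
$$T=\Omega\Big(D_0+\frac{\min\{N,m/\varepsilon\}}{\chi}\Big).$$

The proof is in Appendix D. For every $3\le D\le N/3$, two stars joined by a path give $\chi=1$ and $D_0=D-2$. Hence, for $n=1$, the bound (6) is worst-case optimal in $D,N,m,\varepsilon$ simultaneously, up to logarithmic factors.

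### D. RGWE vs. Approximate RGNE

A point of $\boldsymbol\Omega$ is an $\varepsilon_N$-*robust GNE* ($\varepsilon_N$-RGNE) if no player can gain more than $\varepsilon_N$ by a unilateral deviation within $\boldsymbol\Omega$, when its effect on the aggregate is counted.

**Theorem 4.** Under Assumption 1, every RGWE is an $\varepsilon_N$-RGNE with
$$\varepsilon_N=\frac{L_q^2R^2}{2N(\alpha N+2\beta)}.$$
For all $N,\alpha,L_q,R$, some game with $\beta=L_q$ attains this value.

The proof is in Appendix E. It refines the argument of [7, Prop. 2] by keeping the quadratic growth of the cost. Strong convexity was used for a related purpose, with linear prices, in [20].

## V. Application to Robust EV Charging

Consider the charging model of [1], with $n=24$, $0\le x_i(t)\le0.2$, quadratic schedule penalties with $\alpha=2$, and an affine price with $L_q=\beta=0.1$. Let each coordinate of $\rho_i$ lie in $[0.5,\,0.5+0.4u_i]$, and suppose $\sum_iu_i\le\sqrt N$.

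If each EV draws total energy $y$, the robust constraint reads $(0.5N+0.4\sqrt N)y\le b$. The smallest product set containing (1) gives $0.9Ny\le b$ instead. As $N\to\infty$, the product model gives up $4/9$ of the usable capacity.

The operator may add any other closed symmetric restrictions that keep $U$ nonempty, such as bounds on the sum of the $l$ largest levels for every $l$. Given a multiplier bound, Theorem 2 applies with $m=1$ and gives $\widetilde O(D+1/\varepsilon)$ rounds.

For $N=100$ and $R^2=0.96$, Theorem 4 bounds the gain from deviating by $2.4\times10^{-7}$. The bounds of [1] and [7] are about $7.8\times10^{-3}$ and $1.9\times10^{-3}$.

## VI. Conclusion

We extended distributed RGWE seeking from products of polyhedra to the joint uncertainty sets (1). For scalar strategies and a given multiplier bound, we determined its worst-case round complexity up to logarithmic factors. The cost of joint uncertainty is governed by the number of classes of exchangeable players. Natural next questions concern several jointly uncertain constraints, and single-loop methods with the same complexity.

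## Appendix

### A. Proof of Theorem 1

Let $w\in U^\downarrow$. Fix a class $C$, and put $n_C(v)=|\{j\in C:w_j>v\}|$. For any set $E\subseteq C$ of $l$ players,
$$\sum_{i\in E}u_i(w)=\int_0^1|E\cap A_w(v)|\,dv\le\int_0^1\min\{l,n_C(v)\}\,dv .$$
The right side is the sum of the $l$ largest entries of $w$ in $C$, and equality holds for $E=C$. By Rado's theorem in each class, $u(w)$ is a convex combination of within-class permutations of $w$. Hence $u(w)\in U$.

Since $s_i$ is nonincreasing, its integral over $[0,u_i(w)]$ is at least its integral over any subset of $[0,1]$ of the same measure. Therefore
$$N\Gamma(u(w))\ge\int_0^1\sum_{i\in A_w(v)}s_i(v)\,dv=\int_0^1\sum_{j:\,w_j>v}S_j(v)\,dv=N\Psi(w).$$

Conversely, let $u\in U$, and let $w\in U^\downarrow$ be its sorted version. For each $v$ we have $\sum_{i:u_i>v}s_i(v)\le\sum_{j:w_j>v}S_j(v)$. Integrating gives $\Gamma(u)\le\Psi(w)$. ∎

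### B. Proof of Proposition 2

Steps 1–3 establish the accuracy, and Steps 4–5 count the rounds. Blocks are only ever refined, so $w$ always lies in $U^\downarrow$ and is constant on blocks.

**Step 1 (Discretization).** By (3), each $s_i$ is nonincreasing with values in $[0,1]$. Linear interpolation of $g_i/B$ loses at most $h/8$, and rounding the slopes loses at most $h$. Thus
$$0\le\frac{g_i(v)-g_i(0)}B-\int_0^vs_i\le2h\qquad(0\le v\le1).\tag{7}$$
The unrounded slopes in adjacent cells differ by at most $1/K$. This remains true after rounding, because $1/K$ is a multiple of $h$. Sorting is nonexpansive in the maximum norm. So each $S_j$ also changes by at most $1/K$ between adjacent cells.

**Step 2 (The model captures half the gap).** The number $\langle v\rangle$ has the sign of $v\neq0$ and at least its magnitude. Since $S_j$ is nonincreasing,
$$\psi_w(z)\le\Psi(z)-\Psi(w)\qquad(z\in U^\downarrow).\tag{8}$$
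Let $w^\star$ maximize $\Psi$ on $U^\downarrow$. Put $\Delta=\Psi(w^\star)-\Psi(w)$ and $z^\circ=(w+w^\star)/2\in U^\downarrow$.

For $|v|\ge h/2$ we have $|\langle v\rangle|\le2|v|$. The rest of the integration range has length at most $h/2$, and $0\le S_j\le1$. Hence, for either sign of $y=w_j^\star-w_j$,
$$\int_0^{y/2}S_j(w_j+\langle v\rangle)\,dv\ge\int_0^{y/2}S_j(w_j+2v)\,dv-\frac h2=\frac12\int_{w_j}^{w_j^\star}S_j-\frac h2 .$$
Averaging over $j$ gives
$$\psi_w(z^\circ)\ge\Delta/2-h/2.\tag{9}$$

**Step 3 (Grouping loses little).** Consider the blocks after all cuts of the current repetition. On each block $E$ and for each offset $o$, the values $S_j(w_E+o)$ vary by at most $1/K$. This holds when $o$ is processed, and later cuts preserve it.

Let $\bar z$ be obtained by averaging $z^\circ$ over each block. It is sorted, and it is an average of within-class permutations of $z^\circ$. So it is admissible in step 3 of Algorithm 1.

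Fix a block $E$ in a large class $C$, and put $o=\langle\bar z_E-w_E\rangle$. The $j$-th integral in (4) is concave in $z_j$, with supergradient $S_j(w_E+o)$ at $\bar z_E$. The contribution of $E$ to $N(\psi_w(z^\circ)-\psi_w(\bar z))$ is therefore at most
$$\sum_{j\in E}S_j(w_E+o)(z_j^\circ-\bar z_E)\le\frac{|E|}K\Big(\max_Ez^\circ-\min_Ez^\circ\Big).$$
For this inequality we subtracted $\min_{j\in E}S_j(w_E+o)$ from all coefficients, which is allowed because $\sum_{j\in E}(z^\circ_j-\bar z_E)=0$.

Now $|E|\le2|C|/K$. Since $z^\circ$ is monotone on $C$, its ranges over the blocks of $C$ sum to at most $1$. So $C$ contributes at most $2|C|h$, and singleton classes contribute nothing. Thus $\psi_w(\bar z)\ge\psi_w(z^\circ)-2h$.

By (8) and (9), the next gap is at most $\Delta/2+5h/2$. The initial gap is at most $1$. After $2\log_2K$ repetitions it is at most $h+5h=6h$. By Theorem 1 and (7), the output lies in $U$ and has error at most $8Bh\le\eta$.

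**Step 4 (Number of blocks).** Fix an offset $o$ and a large class. Let $E_1,\dots,E_p$ be its blocks, in order, just before $o$ is processed. Let $j_l$ and $j_l'$ be the first and last ranks of $E_l$, and put $v_l=w_{E_l}+o$. Then $v_1\ge\dots\ge v_p$. Since $S_{j_{l+1}}\le S_{j'_l}$ pointwise,
$$\sum_{l}\big[S_{j_l}(v_l)-S_{j_l'}(v_l)\big]\le1+\sum_{l<p}\big[S_{j_l'}(v_{l+1})-S_{j_l'}(v_l)\big]\le2 .$$
The last inequality follows from Step 1, because the monotone sequence $(v_l)$ crosses fewer than $K$ cell boundaries. So this offset creates at most $2K$ cuts in the class.

Put $Z=\min\{N,mK\}$. Initially there are at most $Z$ blocks, and there are at most $Z/K$ large classes. With $O(\log K)$ offsets and $O(\log K)$ repetitions, there are never more than $O(Z\log^2K)$ blocks.

**Step 5 (Communication).** Let $\Lambda=\log_2(NK)$. A *rank query* specifies a class, a level $v$ and a rank $l$. Give player $i$ the integer key $Ns_i(v)/h+N-i$. These keys are distinct and have $O(\Lambda)$ bits.

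Bisection on the number of keys of the class above a threshold finds the $l$-th largest key with $O(\Lambda)$ network sums. Everyone then knows the corresponding value $S_j(v)$, and each player knows whether it is among the top $l$. One more sum gives the total of the top $l$ values. So $p$ simultaneous queries take $O((D+p)\Lambda^2)$ rounds.

End values and block sums need two rank queries per block, and each cut position is a single count. The repetitions therefore use $O(\Lambda^2)$ batches of $O(Z\Lambda^2)$ queries.

For the output, fix a large class. The cell boundaries and the values of $w$ split $[0,1]$ into intervals on which $A_w(v)$, restricted to that class, is constant. One rank query per interval lets each player evaluate (2). This is one more batch of the same size. In singleton classes $u_i(w)=w_i$. The total is $O((D+Z)\Lambda^6)$ rounds. ∎

### C. Proof of Theorem 2

**Step 1 (A contraction).** Let $F_M(\boldsymbol x)=\frac1N\sum_ip_i(x_i)+M[c(\boldsymbol x)]_+$ on $\boldsymbol{\mathcal X}$, and $F_M=+\infty$ elsewhere. For $M=\infty$, the penalty is read as the indicator of $\boldsymbol\Omega$. Each $F_M$ is proper, closed and $\alpha$-strongly convex for $\|\cdot\|_N$.

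The map $\boldsymbol q(\boldsymbol x)=\mathbf 1_N\otimes q(\sigma(\boldsymbol x))$ is monotone and $L_q$-Lipschitz for this norm. Hence
$$T_M(\boldsymbol x)=\operatorname{prox}_{\delta F_M}\big(\boldsymbol x-\delta\boldsymbol q(\boldsymbol x)\big),$$
with the proximal map taken in $\|\cdot\|_N$, has Lipschitz constant
$$\frac{\sqrt{1+\delta^2L_q^2}}{1+\delta\alpha}=\vartheta<1 .$$
Its unique fixed point $\boldsymbol x_M$ is characterized by minimizing $F_M(\cdot)+q(\sigma(\boldsymbol x_M))^\top\sigma(\cdot)$. The case $M=\infty$ proves Proposition 1. If $M$ is a multiplier bound, then $\boldsymbol x_M=\boldsymbol x^\star$.

In general, $\boldsymbol x_M\to\boldsymbol x^\star$ as $M\to\infty$. Indeed, for every $\boldsymbol z\in\boldsymbol\Omega$,
$$F_0(\boldsymbol x_M)+M[c(\boldsymbol x_M)]_+\le F_0(\boldsymbol z)+q(\sigma(\boldsymbol x_M))^\top\sigma(\boldsymbol z-\boldsymbol x_M).$$
By compactness the penalty term is bounded, so every cluster point is feasible. Dropping that term and passing to the limit shows that every cluster point is a variational RGWE.

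**Step 2 (Algorithm 1 applies).** Fix $k$ and $\mu\in[0,M_k]$, and let $\xi(v)$ be the minimizer in (5). Adding the quadratic growth inequalities at $v$ and $v'$ gives
$$\alpha\|\xi(v)-\xi(v')\|^2\le\mu|v-v'|\,|t_i(\xi(v))-t_i(\xi(v'))|\le\mu r|v-v'|\,\|\xi(v)-\xi(v')\| .$$
The function $g_i(\mu,\cdot)$ is concave, with supergradient $\mu t_i(\xi(v))\in[0,M_krR]$. By the display, this supergradient is $M_k^2r^2/\alpha$-Lipschitz, so it is the derivative. Thus (3) holds with $B_k$.

**Step 3 (Search for the multiplier).** Let $\Phi(\mu)=\max_{u\in U}d(\mu,u)$, and put
$$\mathcal L(\boldsymbol x,\mu,u)=\frac1N\sum_if_i(x_i)+\mu c(\boldsymbol x,u),$$
so that $d=\min_{\boldsymbol x\in\boldsymbol{\mathcal X}}\mathcal L$. The function $\mathcal L$ is convex in $\boldsymbol x$. It is affine in the pair $(\mu,\mu u)$, which ranges over a compact convex set. Hence $\Phi$ is concave. It is $4rR$-Lipschitz because $|c|\le4rR$. By the minimax theorem,
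$$\max_{[0,M_k]}\Phi=\min_{\boldsymbol x\in\boldsymbol{\mathcal X}}\Big\{\frac1N\sum_if_i(x_i)+M_k[c(\boldsymbol x)]_+\Big\}.\tag{10}$$

By Proposition 2, each value computed in step 2 of Algorithm 2 is within $2\eta_k$ of $\Phi(\mu)$. Let $\mu_1<\mu_2$ be the trisection points, and suppose the right third is discarded. Then $\Phi(\mu_2)-\Phi(\mu_1)\le4\eta_k$. By concavity, $\Phi\le\Phi(\mu_2)+4\eta_k$ on that third. The other case is symmetric.

So each trisection lowers the maximum over the interval by at most $4\eta_k$. The final pair $(\mu,u)$ satisfies
$$\max\Phi-d(\mu,u)\le(4\ell_k+1)\eta_k+4rRM_k(2/3)^{\ell_k}\le\alpha\tau_k^2/8.\tag{11}$$

**Step 4 (Convergence).** Let $\boldsymbol x^+$ be the minimizer in (10). The point $\boldsymbol x^{k+1}$ minimizes $\mathcal L(\cdot,\mu,u)$, so
$$\max\Phi\ge\mathcal L(\boldsymbol x^+,\mu,u)\ge d(\mu,u)+\frac\alpha2\|\boldsymbol x^+-\boldsymbol x^{k+1}\|_N^2 .$$
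By (11), $\|\boldsymbol x^+-\boldsymbol x^{k+1}\|_N\le\tau_k/2$. The points $\boldsymbol x^+$ and $T_{M_k}(\boldsymbol x^k)$ differ only through the use of $\hat\sigma$. Their distance is at most $\delta L_q\tau_k/(1+\delta\alpha)\le\tau_k/2$. Hence
$$\|\boldsymbol x^{k+1}-T_{M_k}(\boldsymbol x^k)\|_N\le\tau_k .$$
With $e_k=\|\boldsymbol x^k-\boldsymbol x^\star\|_N$, it follows that
$$e_{k+1}\le\vartheta e_k+2\|\boldsymbol x_{M_k}-\boldsymbol x^\star\|_N+\tau_k .$$
If $M_k\to\infty$, the last two terms tend to zero, which proves part 1. For a multiplier bound the middle term vanishes. Since $e_0\le2R$, induction gives $e_k\le2R\lambda^k$.

**Step 5 (Rounds).** Let $\Lambda=\log(2nN/\varepsilon)$. Accuracy $\varepsilon$ needs $O(\Lambda)$ iterations. In all of them $\tau_k=\Omega(\varepsilon)$, $\ell_k=O(\Lambda)$ and $K=O(\sqrt\Lambda/\varepsilon)$.

The vector $\hat\sigma$ needs $n$ sums, with coordinates rounded to multiples of $\tau_k/\sqrt n$. Each value of $d$ needs one sum, with terms rounded to multiples of $\eta_k$. Since $|g_i|\le2MrR$, all these integers have $O(\Lambda)$ bits. These sums take $O((D+n)\Lambda^3)$ rounds in total, which proves part 3.

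There are $O(\Lambda^2)$ calls to Algorithm 1. By Proposition 2, each takes $O((D+\min\{N,m/\varepsilon\})\Lambda^7)$ rounds. This proves (6). ∎

### D. Proof of Theorem 3

We construct many games that differ only in the private data of $I_A$, but whose equilibria are far apart on $I_B$.

**Step 1 (Construction).** Put
$$m'=\min\{m,\lfloor N/12\rfloor\},\quad \nu=\Big\lfloor\frac N{3m'}\Big\rfloor,\quad H=4\Big\lfloor\frac14\min\Big\{\nu,\frac1{28\varepsilon}\Big\}\Big\rfloor,\quad\kappa=\Big\lfloor\frac\nu H\Big\rfloor,\quad\omega=\frac1{2H}.$$
Then $H\ge4$, $m'\kappa H\ge N/12$, and $m'H=\Omega(\min\{N,m/\varepsilon\})$.

Form $m'$ classes, each with at least $\nu$ players from $I_A$ and $\nu$ from $I_B$. In each class choose disjoint groups $l=1,\dots,H$, each with $\kappa$ players from $I_A$ and $\kappa$ from $I_B$.

Give each class a string $\theta\in\{0,1\}^H$ made of $H/4$ words, each equal to $1001$ or $0110$. The sums $\sum_l\theta_l$ and $\sum_ll\theta_l$ do not depend on the choice of words.

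All players of group $l$ receive $x_i^\star=(l+\theta_l)\omega\in[0,1]$. For $s=1,\dots,\kappa$, the $s$-th player of the group on each side receives the level
$$u_i^\star=\begin{cases}(2l-2+\theta_l+s/\kappa)\,\omega,& i\in I_A,\\ (2l-1-\theta_l+s/\kappa)\,\omega,& i\in I_B.\end{cases}$$
Players outside the groups receive $x_i^\star=u_i^\star=0$. Let $U$ be the convex hull of the within-class permutations of $u^\star$. Set
$$\mathcal X_i=Q_i=[0,1],\quad P_i=\{0\},\quad q(s)=s,\quad b=\sum_iu_i^\star x_i^\star,$$
$$p_i(x)=\tfrac12\big(x-x_i^\star-u_i^\star-\sigma(\boldsymbol x^\star)\big)^2 .$$

**Step 2 (The equilibrium).** In each class, $\boldsymbol x^\star$ is constant on groups and nondecreasing in $l$, while the levels increase from group to group. By the rearrangement inequality, $c(\boldsymbol x^\star)=c(\boldsymbol x^\star,u^\star)=0$.

The gradient of $V+c(\cdot,u^\star)$ vanishes at $\boldsymbol x^\star$, and $[c]_+\ge c(\cdot,u^\star)$. So $\boldsymbol x^\star$ minimizes $V+[c]_+$. It is therefore the variational RGWE, and $1$ is a multiplier bound.

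**Step 3 (Only $I_A$ sees the strings).** The set of levels in group $l$ does not depend on $\theta_l$, and their sum is affine in $l$. By the two invariant sums above, $U$, $b$ and $\sigma(\boldsymbol x^\star)$ do not depend on the strings. For a grouped player of $I_B$, neither does
$$x_i^\star+u_i^\star=(3l-1+s/\kappa)\,\omega .$$
Thus only the costs of players in $I_A$ vary.

**Step 4 (Counting).** There are $n_0=m'H/4$ binary choices of words. Take a maximal family of choices with pairwise Hamming distance at least $n_0/4$. By Hoeffding's inequality, a ball of radius $n_0/4$ contains at most a fraction $e^{-n_0/8}$ of all choices. So the family has size $Y\ge\max\{2,e^{n_0/8}\}$.

Two members of the family differ in at least $m'H/4$ groups. The players of $I_B$ alone therefore contribute at least
$$\frac{m'H\kappa\,\omega^2}{4N}\ge\frac{\omega^2}{48}>(2\varepsilon)^2$$
to the squared $\|\cdot\|_N$-distance between the two equilibria. So any output of $I_B$ is correct for at most one member.

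Fix the random bits so that the algorithm succeeds on at least $2Y/3$ members. The output of $I_B$ is then determined by the at most $\chi T$ bits that enter its side of the cut. Hence $2^{\chi T}\ge2Y/3$, which gives $\chi T=\Omega(n_0)$. If $T<D_0$, the output of $I_B$ is the same for all members, contradicting $2Y/3>1$. ∎

### E. Proof of Theorem 4

Let $\boldsymbol x$ be an RGWE with aggregate $\sigma$, and let player $i$ deviate feasibly to $x_i+y$. Put $\Delta q=q(\sigma+y/N)-q(\sigma)$. The set of feasible deviations is convex, so quadratic growth gives
$$J_i(x_i,\sigma)-J_i(x_i+y,\sigma+y/N)\le-\frac\alpha2\|y\|^2-\Delta q^\top x_i-\Delta q^\top y .$$
By Lipschitz continuity and monotonicity of $q$, the right side is at most
$$\frac{L_qR}N\|y\|-\Big(\frac\alpha2+\frac\beta N\Big)\|y\|^2\le\varepsilon_N .$$

For equality, take $n=1$, $\mathcal X_i=[-R,R]$, $q(s)=L_qs$, $p_i(x)=\frac\alpha2(x-R)^2-L_qRx$, and a shared constraint that is never active. Then $x_i\equiv R$ is an RGWE. The deviation $y=-L_qR/(\alpha N+2L_q)$ is feasible and makes every inequality above an equality. ∎
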